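# Quantum Monte Carlo Tree Search with Chance Nodes: The Price of Measuring Each Leaf Separately

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum Monte Carlo tree search with one oracle per leaf, the existing algorithms measure each leaf separately and combine the estimates classically. We ask what this costs when the game has chance moves. At high precision and at every confidence level, we determine the optimal query complexity both for such leafwise algorithms and for algorithms that keep a quantum state coherent across leaves. The bounds match up to a factor that depends only on the tied decisions along one line of play. Without ties below the root, coherent search needs $\Theta(\epsilon^{-1}\log(1/\delta))$ queries on every tree. Leafwise search needs more by a factor of order

$$1+H+\frac{e^{H_{2/3}/2}}{\sqrt{\log(1/\delta)}},$$

where $H$ and $H_{2/3}$ are the Shannon and Rényi entropies of the leaf reached by optimal play. The advantage of coherence is therefore exponential in the number of dice rolls at constant confidence, and linear at high confidence. A single tied reply after each chance outcome can remove it entirely. The lower bounds use a change-of-measure inequality for quantum queries in which the alternative instance has a Cauchy distribution.

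## 1. Introduction

Monte Carlo tree search (MCTS) chooses a move from noisy evaluations of the leaves of a game tree. Hu, Hu and Zhou (2026) gave each leaf its own quantum oracle and obtained a quadratic improvement in the dependence on gaps and precision. Their algorithm, QMCTS, estimates one leaf at a time and backs up the measured values. Their oracle model allows more. Although the leaf to be queried is chosen classically, one quantum state may pass through the oracles of many leaves before it is measured.

This freedom matters when the game has dice or random transitions. Optimal play then ends at a random leaf, and the value of a move is an average of many leaf means. With one oracle per leaf, a query cannot address the chance outcomes in superposition. We therefore ask: *What does tree search lose by measuring each leaf separately?*

There are three difficulties.

- **Accumulated Bias.** Errors at different leaves cancel in an average only if they are nearly unbiased. A MAX or MIN backup creates bias even from unbiased inputs.
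- **Large Deviations.** A wrong move may come from one large error, from many small ones, or from any scale between. Variance calculations do not determine the cost of excluding all of these.
- **Adaptive and Coherent Strategies.** Lower bounds must allow data-dependent query counts, and posteriors that do not factorize over leaves.

Let $u_s$ be the product of the chance probabilities on the path to node $s$, and let $M=\log(1/\delta)$. For a set $\mathcal S$ of nodes, define

$$\Phi(\mathcal S)=\sqrt M\,\Big(\sum_{s\in\mathcal S}u_s^{2/3}\Big)^{3/2}+M\sum_{s\in\mathcal S}u_s\log\frac e{u_s}.\tag{1}$$

Our contributions are as follows.

- We show that the optimal leafwise cost has order $\Phi(\mathcal S)/\epsilon$, where $\mathcal S$ is the set of *leaves* reachable by optimal play.
- We show that the optimal coherent cost is given by the same formula, where $\mathcal S$ is now the set of *tied decisions* reachable by optimal play.
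- We deduce the worst-case complexity of both classes, at high precision, on every tree with boundedly many decisions per play and options per decision. The chance structure is arbitrary, and no logarithmic factors are lost.

Two lines of research are closest to this work.

**Tree Search and Quantum Bandits.** The fixed-confidence formulation is that of Kaufmann and Koolen (2017). Classical search with chance nodes is studied by Ballard (1983) and Lanctot et al. (2013). Hu et al. (2026) treat MAX–MIN trees and list stochastic transitions as future work. Raat et al. (2026) evaluate constant-depth stochastic games of degree $d$ with $k$ decision layers in $\widetilde O(d^{k/2}/\epsilon)$ queries. Their oracle addresses leaves in superposition, so their algorithm is unavailable here. With one oracle per arm, Liu, Li and Lui (2026) combine low-bias estimates in linear bandits. Their lower bounds, like those of Hu et al. and of Mande and de Wolf (2023), use polynomial growth inequalities in one variable.

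**Quantum Sensor Networks.** Entanglement is known to reduce the mean squared error in estimating a linear combination of phases (Proctor et al. 2018, Eldredge et al. 2018, Ge et al. 2018). Qian et al. (2019) extend this to analytic functions by linearizing around a pilot estimate, a device that we reuse. The comparison between the $1$-norm and the $2/3$-quasinorm of the weights comes from this literature. It corresponds to our result at constant confidence without ties. To our knowledge, the dependence on confidence, the Shannon entropy term and the characterization at ties are new.

## 2. Quantum Monte Carlo Tree Search with Chance Nodes

### 2.1. Preliminaries

Let $R(\theta)$ be the rotation of a qubit by the angle $\theta$, so that $R(\theta)|0\rangle=\cos\theta\,|0\rangle+\sin\theta\,|1\rangle$. As in Hu et al. (2026), a leaf $\ell$ with mean $\mu_\ell=\sin^2\theta_\ell$, where $\theta_\ell\in(0,\pi/2)$, has a one-qubit oracle with $U_\ell|0\rangle=R(\theta_\ell)|0\rangle$. For every such oracle,

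$$U_\ell\,\mathsf Z\,U_\ell^\dagger\,\mathsf Z=R(2\theta_\ell),\qquad \mathsf Z=\operatorname{diag}(1,-1).\tag{2}$$

Our lower bounds hold already for $U_\ell=R(\theta_\ell)$. The letters $c$ and $C$ denote positive universal constants, $\asymp$ denotes equality up to such constants, and $x_+=\max(x,0)$.

### 2.2. Problem Formulation

The tree $\mathcal T$ is known and has $L$ leaves. Its root is a MAX node. Every internal node is a decision node (MAX or MIN) or a chance node with known positive probabilities. The value $V_s$ is the maximum, minimum or weighted average of the children's values, and $V_\ell=\mu_\ell$ at a leaf.

An algorithm is *$(\epsilon,\delta)$-correct* if, on every instance, it returns a root move within $\epsilon$ of the root value with probability at least $1-\delta$. We take $\epsilon\le1$ and $\delta\le1/4$, and write $\tau$ for the number of queries.

**Definition 1 (Coherent and leafwise algorithms).** A *coherent* algorithm alternates queries with arbitrary oracle-independent quantum operations, each having countably many classical outcomes. The transcript of outcomes determines when it stops, what it recommends, and which $U_\ell$ or $U_\ell^\dagger$, possibly controlled, it applies next. It is *leafwise* if its memory consists of one register per leaf, initially in a product state, $U_\ell$ acts only on register $\ell$, and every other operation acts on a single register.

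Leafwise algorithms may be fully adaptive and may keep their registers for the whole run. They include QMCTS and its classical and hybrid variants.

The *gap* of an edge from a decision node $s$ to its child $s'$ is $|V_s-V_{s'}|$. The *optimal subtree* $\mathcal T^\star$ is obtained by deleting every edge of positive gap together with the subtree below it. A *tie* is a decision node with at least two children in $\mathcal T^\star$. Let $\mathcal L^\star$ and $\mathcal D^\star$ be the sets of leaves and ties of $\mathcal T^\star$. Let $\kappa$ be the maximum, over paths of $\mathcal T^\star$, of the product of the numbers of optimal children of the ties on the path.

High precision is needed only when the choice at the root is close. We therefore fix an instance $\mu$ whose root is a tie, so that $\kappa\ge2$, and measure cost in a neighborhood of $\mu$. Fix $r\in(0,1/4)$ smaller than a quarter of every positive gap of $\mu$. The *local cost* of an algorithm is

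$$Q=\sup_{\|\nu-\mu\|_\infty\le r}\mathbb E_\nu[\tau].$$

Let $Q_{\rm leaf}$ and $Q_{\rm coh}$ be its infima over $(\epsilon,\delta)$-correct leafwise and coherent algorithms. "For small $\epsilon$" means for all $\epsilon$ below a threshold depending only on $\mathcal T,\mu,r$ and $\delta$.

## 3. Quantum Algorithm and Query Complexity Analysis

### 3.1. Quantum Algorithm Design

Call a number *estimable* if, for all $\alpha>0$ and $\eta\in(0,1)$, it can be estimated within $\alpha$, with failure probability at most $\eta$, using at most $C\alpha^{-1}\log(2/\eta)$ queries. Amplitude estimation followed by a median gives the standard subroutine.

**Lemma 1 (Brassard et al. 2002).** *The angle of an oracle is estimable using that oracle alone. Hence so is its mean.*

The next lemma is our only use of coherence across leaves. Rotations add, so a sequence of calls to different leaves acts as the oracle of one merged leaf.

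**Lemma 2 (Merging).** *Let $\mathcal B$ be a set of leaves with known weights $p_\ell\ge0$, $\sum p_\ell\le1$. Suppose we know $\widehat\theta_\ell\in[0,\pi/2]$ with $|\widehat\theta_\ell-\theta_\ell|\le\rho$. Then some estimable number $y$ satisfies $|y-\sum_{\ell\in\mathcal B}p_\ell\mu_\ell|\le5|\mathcal B|\rho^2$.*

The main algorithmic step combines separately estimated numbers.

**Lemma 3 (Aggregation).** *Let $y_1,\dots,y_m$ be estimable, with known weights $u_i\in(0,1]$. Let $F$ be a formula of sum, max and min gates that uses each input $u_iy_i$ once. Let $\kappa\ge2$ bound both $\sum u_i$ and the product of the fan-ins of the max and min gates on any path. Then $F$ can be estimated within $\epsilon$, with failure probability at most $\delta$, using at most $\kappa^C\Phi(\{1,\dots,m\})/\epsilon$ expected queries. The procedure calls the estimators on a schedule independent of their outputs, and processes the outputs classically.*

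The procedure has two stages, one for each term of (1). The first confines each input to a short interval, so that the total amount by which the intervals miss is small with very high probability. The second uses debiased estimates, clipped so that they keep exponential tails.

To apply Lemma 3 to a tree, note that $u_sV_s$ is the sum of the corresponding quantities of the children at a chance node, and their maximum or minimum at a decision node. The value of a root move is thus a formula in the inputs $u_\ell\mu_\ell$.

A shorter formula is available to a coherent algorithm. For a child $s$ of a tie, let the *block* $\mathcal B_s$ consist of the leaves reached from $s$ without meeting another tie. Then $u_sV_s$ is the sum of

$$u_s\sum_{\ell\in\mathcal B_s}(u_\ell/u_s)\,\mu_\ell\tag{3}$$

and of the terms $u_{s'}V_{s'}$ over the first ties $s'$ met from $s$. By Lemma 2, each block can serve as one input of weight $u_s$.

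**Algorithm 1 (Quantum search with chance nodes).**

1. Set $\rho=\sqrt{\epsilon/(20L)}$. Estimate every angle within $\rho$, with failure probability $\epsilon\delta/(2L)$.
2. Back up the estimated means. Delete every decision edge with estimated gap above $2\rho$, together with its subtree. If one root move remains, return it.
3. Write the value of each of the $K$ remaining root moves as a formula on the remaining tree.
   - *Leafwise version:* the inputs are the leaves.
   - *Coherent version:* treat each decision node with several remaining children as a tie, and use the merged blocks as inputs.
4. Estimate each formula by Lemma 3 within $\epsilon/4$, with failure probability $\delta/(2K)$. Return the move with the largest estimate.

The algorithm does not know $\mu$ or $r$.

### 3.2. Query Complexity Analysis

We begin with the upper bounds, proved in Appendix A.

**Theorem 1.** *Both versions of Algorithm 1 are $(\epsilon,\delta)$-correct.*

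**Theorem 2.** *For small $\epsilon$, the leafwise and coherent versions have local costs at most*

$$\kappa^{C}\,\frac{\Phi(\mathcal L^\star)}\epsilon\qquad\text{and}\qquad\kappa^{C}\,\frac{\Phi(\mathcal D^\star)}\epsilon,$$

*respectively. If $\mathcal T^\star=\mathcal T$, these bounds hold for the expected cost on every instance.*

For the lower bounds we need a replacement for the classical change-of-measure lemma (Kaufmann et al. 2016). That lemma bounds the divergence to each fixed alternative. For quantum queries, we bound its average over a random alternative.

**Lemma 4 (Cauchy change of measure).** *Fix an instance on which a coherent algorithm stops almost surely, and disjoint sets of leaves $G_1,\dots,G_m$. Let $P_x(\omega)$ be the probability of the final transcript $\omega$ when $x_i$ is added to every angle in $G_i$. If $X_1,\dots,X_m$ are independent centered Cauchy variables of scale $\gamma$, then*

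$$\mathbb E_X\big[\mathrm{KL}(P_0\,\|\,P_X)\big]\le2\gamma\,\mathbb E_0[\tau].$$

*If every $P_x(\omega)$ is a product of functions of the single coordinates $x_i$, the same bound holds with each $X_i$ replaced by $(X_i)_+$.*

This lemma explains the entropy term. A weighted average of independent Cauchy variables has the same scale as each of them. The same average of their positive parts is larger by a factor of order one plus the entropy of the weights. Against a leafwise algorithm we may take positive parts ourselves. Against a coherent algorithm, a tied MAX node takes them for us.

**Theorem 3.** *Suppose $\mu\in[1/4,3/4]^L$. For small $\epsilon$,*

$$Q_{\rm leaf}\ge\kappa^{-C}\,\frac{\Phi(\mathcal L^\star)}\epsilon,\qquad Q_{\rm coh}\ge\kappa^{-C}\,\frac{\Phi(\mathcal D^\star)}\epsilon.$$

The proof is in Appendix B. When there is no tie below the root and two moves are optimal, $\kappa=2$ and the constants are universal.

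**Corollary 1.** *Suppose $\mu\in[1/4,3/4]^L$ has exactly two optimal root moves and no other tie. Let $p$ be the law of the leaf reached by choosing one of these moves uniformly and then playing optimally. Put $H=\sum p_\ell\log(1/p_\ell)$ and $H_{2/3}=3\log\sum p_\ell^{2/3}$. For small $\epsilon$,*

$$Q_{\rm coh}\asymp\frac M\epsilon,\qquad Q_{\rm leaf}\asymp\frac{M(1+H)+\sqrt M\,e^{H_{2/3}/2}}\epsilon.$$

Indeed, $\mathcal D^\star$ contains only the root, and $u_\ell=2p_\ell$ on $\mathcal L^\star$. At the other extreme, $\mu\equiv1/2$ has $\mathcal T^\star=\mathcal T$, which gives the worst case.

**Corollary 2.** *Suppose every decision node has between $2$ and $d$ children, and every path has at most $k$ decision nodes. For small $\epsilon$, up to factors $d^{O(k)}$, the optimal worst-case expected cost is $\Phi(\text{all leaves})/\epsilon$ for leafwise algorithms and $\Phi(\text{all decision nodes})/\epsilon$ for coherent algorithms.*

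**Technical Novelty.** Lemma 3 builds on estimation at nested scales (Higgins et al. 2009) and randomized debiasing (Rhee and Glynn 2015). The added idea is to fix one interval per input and share it across the whole recursion, so that the entropy is paid once. Lemma 4 combines the polynomial method (Beals et al. 2001) with the Poisson integral formula. The appearance of entropy in sums of variables with $1/x$ tails goes back to Stein and Weiss (1969). For the $\sqrt M$ term, we adapt the moment matching of Lepski et al. (1999). We tilt the prior only on coordinates that the realized transcript queried rarely, which allows arbitrary adaptive query counts.

## 4. Worked Examples

The following examples are computed from the theorems. We report no experiments.

Suppose each of two root moves is followed by a fair roll with $m\ge2$ outcomes. The table gives the order of $\epsilon Q$ for small $\epsilon$.

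| After each outcome | Leafwise | Coherent |
|---|---|---|
| A leaf | $\sqrt{mM}+M\log m$ | $M$ |
| A strict choice between two leaves | $\sqrt{mM}+M\log m$ | $M$ |
| A tied choice between two leaves | $\sqrt{mM}+M\log m$ | $\sqrt{mM}+M\log m$ |

The direct extension of QMCTS estimates every surviving leaf to precision $\epsilon$. Its entry would be at least of order $mM$ in each row, so even the leafwise version of Algorithm 1 improves on it.

Now suppose every line of play contains $h$ rolls of a fair six-sided die, interleaved with any number of untied decisions. By Corollary 1,

$$Q_{\rm leaf}/Q_{\rm coh}\asymp1+h+6^{h/2}/\sqrt M.$$

## 5. Conclusion and Limitations

At high precision, a leafwise search pays for every leaf that optimal play can reach, while a coherent search pays only for the ties. One function of the chance probabilities gives both costs at every confidence level.

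There are three limitations. First, we do not determine the exponent of $\kappa$, which is where alpha–beta pruning acts. Second, $\epsilon$ must be small relative to the tree and the instance. In particular, the pilot step uses $O(L^{3/2}\epsilon^{-1/2}\log(4L/(\epsilon\delta)))$ queries, and we have not optimized it. Third, Lemma 2 uses the one-qubit oracles of Hu et al. Oracles with a work register would need a further argument.

## Appendix A. Query Complexity Analysis

### A.1. Proof of Lemma 2

Put $D=1/(2\rho)$, and let $k_\ell$ be $Dp_\ell\sin2\widehat\theta_\ell$ rounded down to an even integer. Then $\sum k_\ell\le D$, so $\phi=\sum k_\ell(\theta_\ell-\widehat\theta_\ell)$ satisfies $|\phi|\le1/2$. Define

$$y=\sum_\ell p_\ell\sin^2\widehat\theta_\ell+\phi/D.$$

In comparing $y$ with $\sum p_\ell\mu_\ell$, the Taylor remainder is at most $\rho^2$ and the rounding error is at most $2|\mathcal B|\rho/D=4|\mathcal B|\rho^2$.

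By (2), the rotation $R(\pi/4+\phi)$ and its inverse each cost at most $D$ queries. Its angle lies in $(0,\pi/2)$. Lemma 1 at precision $D\alpha$ therefore estimates $y$ within $\alpha$ using $C\alpha^{-1}\log(2/\eta)$ queries. ∎

### A.2. Proof of Lemma 3

Put $\lambda=7M/\epsilon$ and $z_i=\lambda u_iy_i$. It suffices to estimate the formula at the inputs $z_i$ within $7M$. Estimating $z_i$ within $\alpha$ costs $C\lambda u_i\alpha^{-1}\log(2/\eta)$.

**Nested estimates.** Let $Y_0,\dots,Y_J$ estimate a number $z$ at precisions $\alpha_j=2^j\alpha_0$, with failure probabilities $\eta_j$. Put $Y'_J=Y_J$. For $j=J-1,\dots,0$, let $Y'_j$ be the projection of $Y_j$ onto $[Y'_{j+1}-3\alpha_j,\,Y'_{j+1}+3\alpha_j]$. Output $Y_0'$.

If levels $j,\dots,J$ are all accurate, then $Y'_j=Y_j$ and $|Y'_0-z|\le\alpha_j+3\sum_{i<j}\alpha_i\le4\alpha_j$. So, provided level $J$ is accurate, the error is at most $\alpha_0$ when no level fails, and at most $8\alpha_j$ when $j$ is the highest level that fails.

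**Stage 1: intervals.** Put $p_i=u_i/\sum_ju_j$ and $b_i=Mp_i$. Compute a nested estimate $Z_i$ of $z_i$ with

$$\alpha_0=\max(b_i,1),\qquad\eta_j=\min(b_i,1)\,e^{-9\alpha_j},$$

and with $J$ the least index such that $\alpha_J\ge M$. Since $J\le1+\log_2(1/p_i)$ and $\min(b_i,1)\ge p_i$, this costs $O(\lambda u_i\log(e/p_i))$. The total cost is $O\big(\lambda(1+\log\kappa)\sum u_i\log(e/u_i)\big)$.

Let $\widetilde z_i$ be the projection of $z_i$ onto $[Z_i-1,Z_i+1]$, and let $E_i$ be the event that the top level for input $i$ is accurate. Then

$$\mathbb E\big[e^{|\widetilde z_i-z_i|};E_i\big]\le e^{\alpha_0-1}+b_i\sum_je^{-\alpha_j}\le e^{b_i}+b_i\le e^{2b_i}.$$

Also $\sum_i\mathbb P(E_i^c)\le Me^{-9M}\le e^{-2M}$. By independence and Markov's inequality, $\sum|\widetilde z_i-z_i|\le4M$ except with probability $2e^{-2M}$. The formula is 1-Lipschitz in each input, so on this event replacing $z$ by $\widetilde z$ changes it by at most $4M$.

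**Stage 2: recursion.** Condition on Stage 1. Projecting an estimate of $z_i$ onto its interval gives an equally accurate estimate of $\widetilde z_i$. For an input or gate $s$, let $\widetilde z_s$ be its value at the projected inputs, and let $A_s=(\sum_{i\text{ below }s}u_i^{2/3})^{3/2}$. For every $v>0$ we construct

- **(a)** an unbiased estimator of $\widetilde z_s$ with variance at most $v$;
- **(b)** an estimator whose error $D$ satisfies $\mathbb Ee^{D}\le e^v$ and $\mathbb Ee^{-D}\le e^v$.

Each will have expected cost at most $\Gamma_s\lambda A_sv^{-1/2}$. The factor $\Gamma_s$ is universal at an input, does not grow at a sum gate, and grows by at most $d^C$ at a max or min gate of fan-in $d\ge2$. All calls are independent.

*Sum gates.* Give child $s'$ the budget $v_{s'}=v(A_{s'}/A_s)^{2/3}$, and add the estimates. The budgets sum to $v$, and $\sum A_{s'}v_{s'}^{-1/2}=A_sv^{-1/2}$. This proves (a) and (b).

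*Estimator (a) at inputs and at max or min gates.* We first obtain mean squared error at most $v$.

At an input, use a nested estimate with $\alpha_0=\sqrt{v/17}$ and $\eta_j=8^{-j-1}$. Stop at the first $\alpha_J\ge1$ and take $Y_J=Z_i$, which is always accurate. The mean squared error is at most $\alpha_0^2(1+\sum_j8^{-j-1}\cdot64\cdot4^j)=v$, and the cost is $O(\lambda u_iv^{-1/2})$.

At a gate, apply the gate to the children's estimators (a) with the budgets $v_{s'}$. The squared error is at most the sum of the children's squared errors.

Now let $Y_j$ be such an estimator with mean squared error at most $4^{-j}v$. Draw $J\ge1$ with $\mathbb P(J=j)=2\cdot3^{-j}$, and output

$$U=Y_0+\tfrac12\,3^J\,(Y_J-Y_{J-1}).$$

Its mean telescopes to $\widetilde z_s$. Its variance is $O(v\sum_j(3/4)^j)=O(v)$. Its expected cost is larger than the bound for $Y_0$ by a factor $O(\sum_j(2/3)^j)$. Rescaling $v$ by a constant proves (a).

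*Estimator (b) at max or min gates.* Apply the gate to the children's estimators (b), with total budget $v'$ divided as above. The error lies between the smallest and largest of the children's errors, so $\mathbb Ee^{\pm D}\le de^{v'}$. If $v\ge2\log d$, taking $v'=v/2$ proves (b).

Otherwise, put $n=2+\lceil(\log(1/v))_+\rceil$ and $t=2+\log(8d)$. Let $Z$ be the median of $2n-1$ such estimates with $v'=1$. For $x\ge0$,

$$\mathbb P(|Z-\widetilde z_s|>t+x)\le4^n\big(2ed\,e^{-t-x}\big)^n=e^{-n(1+x)}.\tag{4}$$

Take $U$ from (a), and output its projection onto $[Z-t-1,Z+t+1]$. Let $D$ be the error.

Suppose $|Z-\widetilde z_s|\le t$. Then $|D|\le\min(|U-\widetilde z_s|,\,2t+1)$. The projection moves $U$ only if $|U-\widetilde z_s|>1$, and then by at most $(U-\widetilde z_s)^2$. Hence $|\mathbb E[D\mid Z]|\le v$. Using $e^{\pm D}\le1\pm D+D^2e^{|D|}$, we get

$$\mathbb E[e^{\pm D}\mid Z]\le1+v+e^{2t+1}v.$$

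On the complementary event, $|D|\le|Z-\widetilde z_s|+t+1$. By (4), this event contributes at most $2e^{2t+1}e^{-n}\le e^{2t+1}v$ to $\mathbb Ee^{\pm D}$.

Thus $\mathbb Ee^{\pm D}\le1+Cd^2v$. Since $v<2\log d$, the number of copies is $n=O(\sqrt{d/v})$. Running the construction with $v/(Cd^2)$ in place of $v$ proves (b), with cost larger by a factor at most $d^C$.

*Estimator (b) at inputs.* Use the same projection with $Z=Z_i$ and $t=1$. The complementary event is now empty.

**Conclusion.** Use (b) at the output gate with $v=M$. This costs at most $\kappa^C\lambda(\sum u_i^{2/3})^{3/2}/\sqrt M$, and the error exceeds $3M$ with probability at most $2e^{-2M}$. The total error is at most $7M$, except with probability $4\delta^2\le\delta$. The costs of the two stages give the two terms of (1). ∎

### A.3. Proof of Theorem 1

All pilot estimates are accurate except with probability $\epsilon\delta/2$. In that case every backed-up value is within $\rho$ of the truth. Step 2 then keeps every optimal child, so it preserves the values of the remaining nodes. Every remaining decision edge has gap at most $4\rho$.

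The blocks are disjoint, so merging changes the value of a root move by at most $5L\rho^2=\epsilon/4$. Except with a further probability $\delta/2$, all remaining root moves are therefore estimated within $\epsilon/2$. The returned move is then $\epsilon$-optimal. ∎

### A.4. Proof of Theorem 2

The pilot costs $o(1/\epsilon)$. Whatever its outcome, the rest of the algorithm has expected cost $O(1/\epsilon)$, with a constant depending only on $\mathcal T$ and $\delta$. A failed pilot thus contributes $O(1)$ to the expectation.

Suppose the pilot succeeds on an instance $\nu$ with $\|\nu-\mu\|_\infty\le r$. Each remaining decision edge has gap at most $4\rho+2r$ under $\mu$. For small $\epsilon$ this gap must be zero, so the remaining tree lies in $\mathcal T^\star$. If $\mathcal T^\star=\mathcal T$, this inclusion holds for every $\nu$.

Uniformly random decisions in the remaining tree reach each node $s$ with probability at least $u_s/\kappa$, and a path meets at most $\log_2\kappa$ ties. The input weights therefore sum to at most $\kappa^2$ in either version, and Lemma 3 applies with parameter $\kappa^2$.

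In the leafwise version the inputs belong to $\mathcal L^\star$. In the coherent version each tie $s\in\mathcal D^\star$ contributes at most $\kappa$ inputs, each of weight $u_s$. Finally, $K\le\kappa$, so estimating $K$ formulas at confidence $\delta/(2K)$ costs one more factor $\kappa^C$. ∎

## Appendix B. Query Complexity Lower Bound

### B.1. Proof of Lemma 4

Let $N_i(\omega)$ be the number of queries to $G_i$ in the transcript $\omega$. The entries of a query have degree at most one in $e^{\pm\mathrm ix_i}$. Hence $P_x(\omega)$ is a nonnegative trigonometric polynomial of degree at most $2N_i(\omega)$ in $x_i$. The algorithm can be run with any rotations, so $\sum_\omega P_x(\omega)\le1$ for all real $x$. For a leafwise algorithm, $P_x(\omega)$ is a product of one factor per register.

Let $q$ be a nonzero trigonometric polynomial of degree at most $n$ in one variable. Factoring it and reflecting roots in the unit circle gives

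$$|q(x)|=\text{const}\cdot\prod_{j=1}^{2n}|1-w_je^{\mathrm ix}|,\qquad|w_j|\le1.$$

Modulo $2\pi$, a Cauchy variable $X$ of scale $\gamma$ has the Poisson kernel of radius $t=e^{-\gamma}$ as its density. Thus $\mathbb E\log|1-we^{\mathrm iX}|=\log|1-tw|$. Moreover,

$$|1-tw|^2-t|1-w|^2=(1-t)(1-t|w|^2)\ge0.$$

It follows that $\mathbb E\log|q(X)|\ge\log|q(0)|-n\gamma$. Applying this in each coordinate in turn gives

$$\mathbb E_X\log P_X(\omega)\ge\log P_0(\omega)-2\gamma\sum_iN_i(\omega).$$

Multiply by $P_0(\omega)$ and sum over $\omega$ to obtain the first claim. The sum and expectation may be exchanged because $P_0\log(P_0/P_X)\ge-P_X$, and the right side is summable.

Put $K(x)=\mathrm{KL}(P_0\|P_x)\ge0$. If the probabilities factorize, then $K(x)=\sum_iK(x_ie_i)$, where $e_i$ are the coordinate vectors. Setting the negative coordinates of $x$ to zero can then only decrease $K$. This proves the second claim. ∎

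### B.2. Reduction to a Weighted Sum

Let $\mathcal S=\mathcal L^\star$ in the leafwise case. In the coherent case, let $\mathcal S$ be $\mathcal D^\star$ without the root.

Choose an optimal child uniformly at every tie, and let $a$ be the choice at the root. In the leafwise case, let $I$ be the set of leaves reachable under these choices. In the coherent case, also choose a player and an integer $j\in[1,\log_2\kappa]$ uniformly. Let $I$ be the set of reachable ties of that player with exactly $j$ ties strictly above them.

Each element of $\mathcal S$ belongs to $I$ with probability at least $\kappa^{-3}$. By Jensen's inequality, we can fix the choices so that

$$\Phi(I)\ge\kappa^{-9/2}\,\Phi(\mathcal S).\tag{5}$$

A play following these choices meets at most one element of $I$, so $\sum_{i\in I}u_i\le1$.

We now realize the choices by a nearby instance. Keep $a$ and another optimal move $b$ at the root, two optimal children at each tie in $I$, and the chosen child at every other tie. Below each discarded optimal child of a kept node, shift all means by $r/2$ against the player who moves there. The values of the kept nodes do not change, and the kept tree becomes the optimal subtree.

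For $i\in I$, let $G_i$ be the leaf $i$ itself in the leafwise case. In the coherent case, let it be all leaves below the first kept child of $i$. Put $\varsigma=-1$ if $I$ consists of MIN nodes, and $\varsigma=1$ otherwise. Add $\varsigma x_i$ to the angles in $G_i$, and add $\varsigma z$ to all means below $b$. For $(x,z)$ near zero,

$$\Sigma:=\varsigma(V_a-V_b)=\sum_{i\in I}u_ig_if(x_i)-z+O(|x|^2).\tag{6}$$

Here $g_i\in[4/5,1]$ is an average of the derivatives $\sin2\theta_\ell$ over kept leaves. There are two types of family.

- **Linear type:** $f(x)=x$, and the transcript probabilities factorize. This is the leafwise case.
- **Tied type:** $f(x)=x_+$, with no assumption on the algorithm.

We also use a **baseline family**. It resolves every tie below the root and has a single group, of weight one, consisting of all leaves below $a$. Since it has one coordinate, it is of linear type for every algorithm.

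Near zero and for small $\epsilon$, only $a$ and $b$ can be $\epsilon$-optimal. Put $\chi=1$ if the algorithm returns the one of them that is better when $\Sigma<0$, and $\chi=-1$ otherwise. Correctness gives

$$\mathbb P(\chi\Sigma>\epsilon)\le\delta.\tag{7}$$

The next two subsections use only (6), (7) and the local cost $Q$. All $o(1)$ terms refer to $\epsilon\to0$ and are uniform over algorithms.

### B.3. The Entropy Term

**Lemma 5.** *For small $\epsilon$, $\;Q\ge c\,M\epsilon^{-1}\big(1+\sum_{i\in I}u_i\log(e/u_i)\big)$.*

*Proof.* Consider a family with $I$ nonempty. Put $W=\sum u_i$, $p_i=u_i/W$ and $h=\sum p_i\log(e/p_i)\ge1$. Let $\zeta_i$ be independent standard Cauchy variables. For $t>0$,

$$\frac1{4\max(1,t)}\le\mathbb P(\zeta_i>t)\le\frac1{\pi t}.$$

Integrating these bounds shows that $\sum p_i\min\{(\zeta_i)_+,1/p_i\}$ has mean at least $h/4$ and variance at most $2/\pi$. By Cantelli's inequality,

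$$\mathbb P\Big(\sum u_i(\zeta_i)_+\ge Wh/8\Big)\ge\frac1{1+128/\pi}>\frac1{42}.\tag{8}$$

Take $z=2\epsilon$ and $\gamma=40\epsilon/(Wh)$. At $x=0$ we have $\Sigma=-2\epsilon$, so $P_0(\chi=1)\ge1-\delta$.

Let $x_i=\gamma\zeta_i$ for the tied type and $x_i=\gamma(\zeta_i)_+$ for the linear type. In both cases $f(x_i)=\gamma(\zeta_i)_+$. On the event in (8), the right side of (6) is at least $2\epsilon-O(\epsilon^2|\zeta|^2)$. So, with probability at least $1/42-o(1)$, the perturbed instance lies in the neighborhood and has $\Sigma>\epsilon$.

For such an instance $P_x(\chi=1)\le\delta$. Data processing gives

$$\mathrm{KL}(P_0\|P_x)\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac M3.$$

Lemma 4 now yields $2\gamma Q\ge(1/42-o(1))M/3$, so $Q\ge cMWh/\epsilon$.

The baseline family has $Wh=1$. In general, $Wh=\sum u_i\log(e/u_i)-W\log(1/W)$, and $W\log(1/W)\le1/e$. Combining the two bounds proves the lemma. ∎

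### B.4. The Square-Root Term

**Lemma 6.** *Let $A=(\sum_{i\in I}u_i^{2/3})^{3/2}$. For small $\epsilon$, $\;Q\ge cA\sqrt M/\epsilon$.*

*Proof.* Taking the majority of $\chi$ over a constant number of runs reduces the error in (7) to any fixed level. We may therefore assume that $M$ exceeds a large universal constant. By Lemma 5, we may also assume $A\ge4\sqrt M$.

Put $q_i=(u_i/A)^{2/3}$, so that $\sum q_i=1$. The indices with $q_i>1/M$ have total mass at most $\sqrt M\sum q_i^{3/2}\le\sqrt M/A\le1/4$. Set their $x_i$ to zero and discard them. Sums and products below run over the remaining indices.

*The prior.* Let $X$ have density proportional to $(\sin x/x)^6$. Its fourth moment is finite. Its characteristic function is nonnegative and vanishes outside $(-6,6)$. With $\psi(x)=-\cos7x$, it follows that

$$\mathbb E[\psi(X)e^{\mathrm ikX}]=0\qquad\text{for }|k|\le1.\tag{9}$$

By symmetry and the identity $|x|=\pi^{-1}\int_{\mathbb R}(1-\cos kx)k^{-2}\,dk$,

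$$c_0:=\mathbb E[X_+\psi(X)]=\frac1{2\pi}\int_{\mathbb R}\frac{\mathbb E[\cos7X\cos kX]}{k^2}\,dk>0.$$

Put $B=17\epsilon/(c_0\sqrt M)$ and $\sigma_i=B/(Aq_i)$. Take $x_i=\sigma_iX_i$, where the $X_i$ are independent copies of $X$. Choose $z=O(\epsilon)$ to center the sum in (6). Since $u_i\sigma_i=B\sqrt{q_i}$, the leading part of $\Sigma$ is

$$S=B\sum\sqrt{q_i}\,g_i\big(f(X_i)-\mathbb Ef(X)\big).$$

Independence gives $\|S\|_4\le C_1B$ for a universal $C_1$.

Suppose, for a contradiction, that $Q\le c_1A/B$ for a small universal $c_1$. Stop the algorithm after $\lceil\epsilon^{-2}\rceil$ queries, so that it terminates for all real $x$. This adds $o(1)$ to its error in the neighborhood. The random instance lies in the neighborhood and satisfies $|\Sigma-S|\le\epsilon$ with probability $1-o(1)$. Under the joint law of the instance and the transcript $\omega$, therefore,

$$\mathbb P(\chi S>2\epsilon)\le2\delta.\tag{10}$$

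Let $\eta_i=\mathbb P(2\sigma_iN_i>1)$. Since $q_i\sigma_i=B/A$, Markov's inequality gives

$$\sum q_i\eta_i\le2BQ/A+o(1)\le3c_1.\tag{11}$$

*Directions that the transcript does not see.* We construct functions $\xi_i=\xi_i(\omega,X_i)\in[-1,1]$ such that

$$\mathbb E[\xi_i\mid\omega,(X_j)_{j\ne i}]=0,\qquad\mathbb E[f(X_i)\xi_i]\ge c_0-\|X\|_2\sqrt{\eta_i}.\tag{12}$$

Put $\xi_i'=\psi(X_i)\mathbf 1\{2\sigma_iN_i\le1\}$. If $2\sigma_iN_i(\omega)\le1$, then $P_x(\omega)$ has only frequencies in $[-1,1]$ as a function of $X_i$. By (9), $\xi_i'$ has the first property in (12). Cauchy–Schwarz gives $\mathbb E[(X_i)_+\xi_i']\ge c_0-\|X\|_2\sqrt{\eta_i}$. For the tied type, take $\xi_i=\xi'_i$.

For the linear type, the $X_i$ are independent given $\omega$ and have densities. Let $m_i(\omega)$ be a conditional median of $X_i$, and take $\xi_i=\operatorname{sgn}(X_i-m_i)$. The first property holds. The second follows from

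$$\mathbb E[X_i\xi_i]=\mathbb E|X_i-m_i|\ge\mathbb E\big[\big((X_i)_+-(m_i)_+\big)\xi_i'\big]=\mathbb E[(X_i)_+\xi_i'].$$

*Tilting against the recommendation.* Put $\beta_i=\frac12\sqrt{Mq_i}\le\frac12$ and

$$\Lambda=\prod_i(1+\chi\beta_i\xi_i)\ge0.$$

The first property in (12) lets us integrate out the factors one at a time. This gives $\mathbb E\Lambda=1$ and

$$\mathbb E\Lambda^2\le\mathbb E\prod_i(1+\beta_i^2+2\chi\beta_i\xi_i)=\prod_i(1+\beta_i^2)\le e^{M/4}.$$

In the term of $\mathbb E[\Lambda\chi S]$ that involves $X_i$, all factors except the $i$th integrate out in the same way. Hence

$$\mathbb E[\Lambda\chi S]=\mathbb E[\chi S]+\tfrac12B\sqrt M\sum q_ig_i\,\mathbb E[f(X_i)\xi_i].$$

By (11), (12) and Cauchy–Schwarz, the last sum is at least $\frac35c_0-\|X\|_2\sqrt{3c_1}$. This is at least $c_0/2$ when $c_1$ is small. Thus

$$\mathbb E[\Lambda\chi S]\ge\tfrac14c_0B\sqrt M-C_1B.$$

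On the other hand, (10) and Hölder's inequality give

$$\mathbb E[\Lambda\chi S]\le2\epsilon+\|\Lambda\|_2\|S\|_4(2\delta)^{1/4}\le2\epsilon+2C_1B.$$

When $\sqrt M\ge24C_1/c_0$, these two bounds imply $c_0B\sqrt M\le16\epsilon$. This contradicts the definition of $B$. Hence $Q>c_1A/B$, which is the claim. ∎

### B.5. Proof of Theorem 3

Lemmas 5 and 6 give $Q\ge c\,(M+\Phi(I))/\epsilon$. By (5),

$$Q\ge c\,\kappa^{-9/2}\,\frac{M+\Phi(\mathcal S)}\epsilon.$$

In the leafwise case, $\mathcal S=\mathcal L^\star$. In the coherent case, restoring the root gives $\Phi(\mathcal D^\star)\le\sqrt2\,(\Phi(\mathcal S)+2M)$. Since $\kappa\ge2$, the universal constants can be absorbed into $\kappa^{-C}$. ∎
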